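# An Elementary Convergence Proof for Plug-and-Play Decentralized ADMM With Convex Priors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pratiher's PnP-MF-ADMM estimates multifractal scaling exponents over a network, using either an exact or a linearized local step. We give a short, self-contained proof of its global convergence theorem. The network is connected, the prior is proper, closed and convex, and a centralized minimizer exists. The proximal weights are fixed and positive, and for the linearized step they exceed half of a curvature bound. First, we write both local steps as one map. Second, we compare the images of two arbitrary points by polarizing the quadratic form of an averaged Hessian. Third, we read off Lyapunov descent, primal and dual convergence and the residual rate from this comparison. The proof does not use the Baillon–Haddad theorem, maximal monotonicity or the calculus of averaged operators. It bounds the squared residual by $o(1/k)$ at the last iterate, where the original theorem bounds the best one. We also recover the linear rate for priors with a Lipschitz gradient, under the original hypotheses of local strong convexity and, for the linearized step, a stricter condition on the weights.**

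***Index Terms*—ADMM, decentralized optimization, convex priors, convergence analysis, last-iterate rate, multifractal analysis.**

## I. Introduction

Distributed multifractal analysis leads to a consensus problem. Each node holds a convex criterion built from its own shard of a record, and the nodes must minimize the sum of these criteria and a common prior. Pratiher [1] solves this problem with a decentralized alternating direction method of multipliers (ADMM). The main guarantee, [1, Theorem 1], consists of a descent inequality, convergence of the primal and dual iterates, and a rate for the best Karush–Kuhn–Tucker (KKT) residual.

The proof in [1] treats the two local steps separately. It controls the linearized step by the Baillon–Haddad theorem in a weighted metric followed by Young's inequality, and it identifies limits through the closed graph of a maximally monotone operator. The most economical alternative we know recognizes the algorithm as a forward–backward iteration. That argument is brief because it quotes several general theorems (Section II).

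We show that these tools can be dispensed with, in three steps.

*One map.* The exact step is a linearized step in which the linearized part of the objective is zero. A single case therefore suffices (Lemma 1).

*One identity.* The criteria of [1] are twice continuously differentiable. A difference of gradients thus equals $He$, where $e$ is the difference of the arguments and $H$ is the mean Hessian between them. If $e^+$ is the difference one iteration later, then

$$2\langle He,e^+\rangle=\tfrac12\|e^++e\|_H^2-\tfrac12\|e^+-e\|_H^2. \tag{1}$$

The last term is the whole cost of linearizing, and its coefficient is the factor $1/2$ in the step condition.

*One comparison, used three times.* Identity (1) compares the images of any two points (Lemma 3). Comparing an iterate with a solution gives descent, comparing it with a cluster point gives convergence, and comparing it with its successor gives the rate.

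*Contributions.* (i) We prove every assertion of [1, Theorem 1] by this argument and strengthen its best-iterate rate to a last-iterate rate. (ii) We prove [1, Theorem 2], with the same constant for the exact step and a better one for the linearized step. The plan of both proofs, a decreasing distance to the solutions, is classical. The simplification lies in the cases and auxiliary theorems that are no longer needed.

*Organization.* Section II discusses earlier proofs. Section III states the algorithm and reduces it to one map. Section IV states the convergence results, and Section V concludes. The Appendix contains the proofs, none of which uses a result of [1].

*Notation.* We write $\|v\|_A^2=v^\top Av$. The graph is undirected and connected, with $K$ nodes, neighborhoods $\mathcal N_i$ and degrees $d_i$. Its Laplacian $L_-$ and signless Laplacian $L_+$ act blockwise on stacked vectors $x=[\theta_1;\dots;\theta_K]$, so that $\|x\|_{L_\pm}^2$ is the sum of $\|\theta_i\pm\theta_j\|^2$ over the edges. We set $M=L_-^{1/2}$ and denote the smallest nonzero eigenvalue of $L_-$ by $\lambda_2$.

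## II. Related Work

*Direct analyses.* The Lyapunov function used in [1] and here comes from the analyses of decentralized ADMM [2], its linearized version [3] and EXTRA [4]. The descent inequality of [4, Theorem 3.3] is obtained, like that of [1], from cocoercivity and Young's inequality. Our linear-rate proof follows [1] and [2] in bounding the dual error by the primal error and the increment.

*Operator splitting.* He and Yuan [5] interpreted primal–dual methods as proximal point iterations in a suitable metric. Condat [6] and Vũ [7] added a gradient step; see the survey [8]. This is the closest earlier route, and we take from it the view of an exact step as one with zero smooth part. It combines maximal monotonicity of the saddle operator, the Baillon–Haddad theorem, averagedness of a composition and the Krasnosel'skiĭ–Mann theorem. Lemma 3 is a matrix-weighted form of the known averagedness property, and its direct proof replaces the first three ingredients. Of the fourth we keep the usual finite-dimensional subsequence argument. Last-iterate rates from monotone increments are also known [9], [10], including for decentralized ADMM [11].

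*Three-point inequalities and mean Hessians.* The estimate that we draw from (1) is, in scalar form, Valkonen's three-point inequality [12, Lemma B.1], proved there through cocoercivity. The same lemma contains the function-value inequality that we use for the linear rate, and [12] gives Hessian-based local variants for Newton's method. Dunn [13] and Bauschke and Combettes [14] showed that second derivatives make cocoercivity easy to prove. Mean Hessians are a standard device, used for distributed methods in [15]. Secant matrices without second derivatives appear in [16, Lemma B.1], where they are derived from cocoercivity. We claim none of these devices as new. We combine them so that the passage through cocoercivity is skipped.

**Table I: Ingredients of Three Proofs of Global Convergence**

| | Pratiher [1] | Splitting route [6]–[8] | This paper |
|---|---|---|---|
| Local steps | two cases | one case | one case |
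| Gradient term | Baillon–Haddad, Young | Baillon–Haddad, composition of averaged maps | identity (1) |
| Prior term | monotonicity, closed graph | resolvent of the saddle operator | monotonicity |
| Convergence | subsequence argument | Krasnosel'skiĭ–Mann theorem | subsequence argument |

## III. The Algorithm as a Single Map

### A. Criterion and Algorithm

The problem is to minimize $F+R$ over $\mathbb R^{2Q}$. The prior $R$ is proper, closed and convex, and $F=\sum_if_i$ with

$$f_i(\theta)=\sum_{q,j}w_j\big[\psi_B(a_{iqj}-\langle v_{qj},\theta\rangle)+\pi_{ij}\langle v_{qj},\theta\rangle\big]. \tag{2}$$

Here $q$ indexes $Q$ moment orders, $j$ indexes scales, $w_j>0$ are weights, and $a_{iqj}$ and $\pi_{ij}$ are local data. The $\psi_B$ term is absent when the local moment vanishes. The regressor $v_{qj}$ has entries $\ln 2$ and $\sigma_j\ln2$ at the intercept and the exponent of order $q$, and zeros elsewhere, where $\sigma_j$ is the centered log-scale.

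The function $\psi_B$ is the exponential, continued beyond $B$ by its second-order Taylor polynomial. It is $C^2$ with $\psi_B''(t)=e^{\min(t,B)}$. Hence $f_i$ is $C^2$ and

$$0\preceq\nabla^2f_i\preceq P:=e^B\sum_{q,j}w_jv_{qj}v_{qj}^\top. \tag{3}$$

This is the matrix $P$ of [1], and it acts blockwise on stacked vectors.

Fix $\rho>0$ and $\tau_i>0$. Starting from arbitrary $\theta_i^0$ and from $\phi_i^0=0$, node $i$ forms $b_i^k=\rho\sum_{j\in\mathcal N_i}(\theta_i^k+\theta_j^k)-\phi_i^k$ and computes

$$\theta_i^{k+1}=\arg\min_\theta\Big\{f_i^k(\theta)+\tfrac1KR(\theta)+\rho d_i\|\theta\|^2-\langle b_i^k,\theta\rangle+\tfrac{\tau_i}2\|\theta-\theta_i^k\|^2\Big\}, \tag{4}$$

$$\phi_i^{k+1}=\phi_i^k+\rho\sum_{j\in\mathcal N_i}(\theta_i^{k+1}-\theta_j^{k+1}). \tag{5}$$

The *exact (E) step* has $f_i^k=f_i$ and a common weight $\tau_i=\tau_e$. The *linearized (L) step* has $f_i^k=\langle\nabla f_i(\theta_i^k),\cdot\rangle$. Completing the square turns the latter into the proximal formula [1, (13)–(14)].

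### B. Reduction to One Case

Let $f(x)=\sum_if_i(\theta_i)$, $g(x)=\frac1K\sum_iR(\theta_i)$ and $h=f+g$. Let $G=\rho L_++\operatorname{diag}(\tau_i)\otimes I$, which is positive definite.

**Assumption 1 (Split).** *We have $h=p+r$, where $p$ is convex and differentiable and $r$ is proper, closed and convex. There is a matrix $C$ such that, for all $x$ and $\tilde x$, some symmetric $H$ satisfies*

$$\nabla p(x)-\nabla p(\tilde x)=H(x-\tilde x),\qquad 0\preceq H\preceq C. \tag{6}$$

Given a split, define $T(x,\beta)=(x^+,\beta^+)$ by $\beta^+=\beta+\rho Mx^+$ and

$$x^+=\arg\min_y\Big\{r(y)+\langle\nabla p(x)+M\beta,y\rangle+\tfrac\rho2\|My\|^2+\tfrac12\|y-x\|_G^2\Big\}. \tag{7}$$

The objective is proper, closed and strongly convex, so $T$ is well defined. By the optimality condition of (7), $(x^+,\beta^+)=T(x,\beta)$ is equivalent to

$$-G(x^+-x)-M\beta^+\in\nabla p(x)+\partial r(x^+),\qquad\beta^+-\beta=\rho Mx^+. \tag{8}$$

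**Lemma 1 (Reduction).** *Take $(p,r,C)=(0,h,0)$ for the E-step and $(p,r,C)=(f,g,P)$ for the L-step. Then Assumption 1 holds. The algorithm (4)–(5) is the iteration $z^{k+1}=Tz^k$, with $z^k=(x^k,\beta^k)$, $\beta^0=0$ and $\phi^k=M\beta^k$.*

## IV. Convergence Analysis

By (8), the fixed points of $T$ are the *KKT pairs*, that is, the solutions of

$$Mx=0,\qquad -M\beta\in\partial h(x)=\nabla f(x)+\partial g(x). \tag{9}$$

**Lemma 2 (Fixed points).** *If $(x,\beta)$ is a KKT pair, then $x=\mathbf 1\otimes\theta$ for a minimizer $\theta$ of $F+R$. Every minimizer arises in this way, with some $\beta\in\operatorname{range}(M)$.*

Let $W=\operatorname{diag}(G,I/\rho)$ and $W'=\operatorname{diag}(G-C/2,I/\rho)$.

**Lemma 3 (Comparison).** *Let Assumption 1 hold with $G\succ C/2$. For any $z$ and $\tilde z$, the differences $\omega=z-\tilde z$ and $\omega^+=Tz-T\tilde z$ satisfy*

$$\|\omega^+\|_W^2\le\|\omega\|_W^2-\|\omega^+-\omega\|_{W'}^2. \tag{10}$$

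For a KKT pair $z^\star=(x^\star,\beta^\star)$, the Lyapunov function and the residual of [1] are

$$V^k=\|z^k-z^\star\|_W^2,\qquad\mathcal R^k=\operatorname{dist}\big(0,\partial h(x^k)+M\beta^k\big)+\|Mx^k\|.$$

**Theorem 1 (Global convergence).** *Let the graph be connected, let $R$ be proper, closed and convex, and let $F+R$ have a minimizer. Consider the E-step with any $\tau_e>0$, the L-step with $\tau_i>\lambda_{\max}(P)/2$, or more generally the iteration of $T$ for any split satisfying Assumption 1 with $G\succ C/2$.*

(a) *KKT pairs exist, and for each of them*

$$V^{k+1}\le V^k-\|x^{k+1}-x^k\|_{G-C/2}^2-\tfrac1\rho\|\beta^{k+1}-\beta^k\|^2. \tag{11}$$

(b) *All $\theta_i^k$ converge to the same minimizer of $F+R$, and $\beta^k$ and $\phi^k$ converge.*

(c) *$(\mathcal R^{k+1})^2=o(1/k)$. In particular, $\min_{t\le k}(\mathcal R^{t+1})^2=o(1/k)$.*

Since $C/2$ equals $0$ for the E-step and $P/2$ for the L-step, (11) is exactly inequality (19) of [1].

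*Remark 1 (The centralized estimator).* The statement in [1] presupposes a minimizer $\hat\theta$. Existence is a real hypothesis: $F$ grows at most linearly as an intercept tends to $+\infty$, so a steep linear prior makes $F+R$ unbounded below. Uniqueness holds in the setting of [1], which has two or more scales and positive pooled moments. There the $v_{qj}$ span $\mathbb R^{2Q}$, and each $v_{qj}v_{qj}^\top$ enters $\nabla^2F$ with a positive coefficient. Part (b) then reads $\theta_i^k\to\hat\theta$.

*Remark 2 (Multipliers).* Lemma 2 of [1] asserts that $\beta^\star$ is unique in $\operatorname{range}(M)$. This can fail for nonsmooth priors: if $R$ is the indicator of a point, every $\beta$ is a multiplier. Theorem 1 holds for every choice.

For a smooth prior, [1, Theorem 2] absorbs $R/K$ into $f_i$. For the L-step this can be read in two ways, and we cover both. Either the algorithm is unchanged and $C=P$, or the prior is linearized as well. The second reading, which we call the *folded L-step*, is the split $(p,r)=(h,0)$. In that case $C$ is any matrix for which $\frac12\|\cdot\|_C^2-h$ is convex, for example $P+(L_R/K)I$ when $\nabla R$ is $L_R$-Lipschitz. The proof in [1] likewise needs its matrix to bound the curvature of the folded criterion.

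**Theorem 2 (Linear convergence for smooth priors).** *In the setting of Theorem 1, let $K\ge2$ and let $R$ have a Lipschitz gradient. Choose $\beta^\star\in\operatorname{range}(M)$ and set $\Lambda=\lambda_{\max}(G)$. Suppose that on $S=\{x:\|x-x^\star\|_G^2\le V^0\}$ the function $h$ is $\mu$-strongly convex, $\mu>0$, and $\nabla h$ is $\ell$-Lipschitz. Then $V^{k+1}\le V^k/(1+\delta)$ with*

$$\frac1\delta=\max\Big\{\frac{\Lambda+2\ell^2/(\rho\lambda_2)}{m\mu},\ \frac{2\kappa\Lambda}{\rho\lambda_2}\Big\}. \tag{12}$$

*Here $(m,\kappa)=(2,1)$ for the E-step. For the L-step or the folded L-step with $G-C\succeq\gamma_0I\succ0$, $(m,\kappa)=(1,\Lambda/\gamma_0)$.*

For the E-step, (12) is the constant of [1]. For the L-step, the two entries of the maximum are smaller than those of [1] by $\Lambda/\mu$ and $2\Lambda/\gamma_0$, respectively.

## V. Conclusion

Under the hypotheses of Theorem 1, global convergence of PnP-MF-ADMM follows from one comparison between the images of two points. Its proof expands a square, drops a nonnegative subgradient term and polarizes a mean Hessian. The same expansion gives the linear rate under the hypotheses of Theorem 2.

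The limitations are those of the theorems in [1]. The weights $\tau_i$ are fixed, so the adaptive rule used in its experiments is not covered. Neither are denoisers that are not proximal maps, and no linear rate is claimed for nonsmooth priors.

## Appendix: Proofs

We use two elementary facts about a proper convex function $r$. The first is monotonicity: if $u\in\partial r(x)$ and $\tilde u\in\partial r(\tilde x)$, adding the two subgradient inequalities gives $\langle u-\tilde u,x-\tilde x\rangle\ge0$.

The second, already used in (8) and (9), is that $\partial(s+r)=\nabla s+\partial r$ for convex differentiable $s$. The inclusion $\supseteq$ follows by adding subgradient inequalities. Conversely, if $u\in\partial(s+r)(x)$ and $0<t\le1$, convexity of $r$ gives

$$t\langle u,y-x\rangle\le s(x+t(y-x))-s(x)+t\,(r(y)-r(x)).$$

Dividing by $t$ and letting $t\to0$ yields $u-\nabla s(x)\in\partial r(x)$.

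### A. Proof of Lemma 1

For both splits, (6) holds with $H=\int_0^1\nabla^2p(\tilde x+t(x-\tilde x))\,dt$, by (3).

Suppose that $\phi^k=M\beta^k$, which is true for $k=0$. We have $\rho M^2+G=\operatorname{diag}(2\rho d_i+\tau_i)\otimes I$, and $Gx^k-M\beta^k$ has blocks $b_i^k+\tau_i\theta_i^k$. Up to a constant, the objective in (7) is therefore

$$r(y)+\langle\nabla p(x^k),y\rangle+\sum_i\Big[\big(\rho d_i+\tfrac{\tau_i}2\big)\|y_i\|^2-\langle b_i^k+\tau_i\theta_i^k,y_i\rangle\Big].$$

Again up to a constant, this is the sum of the objectives in (4). Finally, $M\beta^{k+1}=\phi^k+\rho L_-x^{k+1}=\phi^{k+1}$ by (5). ∎

### B. Proof of Lemma 2

By connectivity, $\ker M$ consists of the vectors $\mathbf 1\otimes\theta$, on which $h$ equals $F(\theta)+R(\theta)$. If (9) holds, then $h(y)\ge h(x)-\langle\beta,M(y-x)\rangle=h(x)$ for all $y\in\ker M$. This is the first claim.

If $\theta$ is a minimizer, then $-\nabla F(\theta)\in\partial R(\theta)$. The vector with blocks $\nabla f_i(\theta)-\nabla F(\theta)/K$ thus lies in $\partial h(\mathbf 1\otimes\theta)$. Its blocks sum to zero, so it is orthogonal to $\ker M$ and equals $-M\beta$ for some $\beta\in\operatorname{range}(M)$. ∎

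### C. Proof of Lemma 3

Write $\omega=(e,c)$ and $\omega^+=(e^+,c^+)$, and put $u=-G(e^+-e)-Mc^+$. Expand the square of $\omega=\omega^+-(\omega^+-\omega)$ and use $c^+-c=\rho Me^+$ to obtain

$$\|\omega\|_W^2-\|\omega^+\|_W^2-\|\omega^+-\omega\|_W^2=-2\langle G(e^+-e),e^+\rangle-2\langle Me^+,c^+\rangle=2\langle u,e^+\rangle. \tag{13}$$

By (8) and (6), $u-He$ is a difference of subgradients of $r$ at $x^+$ and $\tilde x^+$. Monotonicity and (1) give

$$2\langle u,e^+\rangle\ge2\langle He,e^+\rangle=\tfrac12\|e^++e\|_H^2-\tfrac12\|e^+-e\|_H^2\ge-\tfrac12\|e^+-e\|_C^2.$$

Inserting this in (13) proves (10). ∎

### D. Proof of Theorem 1

Both step conditions imply $G\succ C/2$, because $L_+\succeq0$. Hence $W$ and $W'$ are positive definite.

(a) *Comparison with a solution.* A fixed point $z^\star$ exists by Lemma 2, and (10) for the pair $(z^k,z^\star)$ is (11). It follows that $(z^k)$ is bounded and that $\varepsilon_k=\|z^{k+1}-z^k\|_W^2$ is summable.

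(b) *Comparison with a cluster point.* Let $\bar z$ be a cluster point of $(z^k)$. The map $T$ is continuous by (10), and $Tz^k-z^k\to0$, so $T\bar z=\bar z$. By (a), $\|z^k-\bar z\|_W$ is nonincreasing. It tends to zero along a subsequence, so $z^k\to\bar z$. Lemma 2 identifies the primal limit, and $\phi^k=M\beta^k$ converges.

(c) *Comparison with the next iterate.* By (10) for the pair $(z^{k+1},z^k)$, the sequence $\varepsilon_k$ is nonincreasing. Hence $k\varepsilon_k\le2\sum_{t\ge k/2}\varepsilon_t\to0$. Let $d=x^{k+1}-x^k$, and let $H_k$ be the matrix in (6) for $x^{k+1}$ and $x^k$. Then (8) reads

$$-(G-H_k)d\in\partial h(x^{k+1})+M\beta^{k+1}. \tag{14}$$

Therefore $\mathcal R^{k+1}\le(\|G\|+\|C\|)\|d\|+\|\beta^{k+1}-\beta^k\|/\rho=O(\sqrt{\varepsilon_k})$. ∎

### E. Proof of Theorem 2

*The folded split satisfies Assumption 1.* Convolve $h$ with a smooth, compactly supported probability density. The result is smooth, and its Hessian lies between $0$ and $C$, so its mean Hessian satisfies (6). As the support shrinks to the origin, its gradient tends to $\nabla h$ pointwise. Any cluster point of the mean Hessians then satisfies (6) for $h$.

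Theorem 1 thus applies to all three steps, and every $x^k$ lies in $S$. Use the notation of (13) for the pair $(z^k,z^\star)$, with $d=e^+-e$. By (8) and (9),

$$u=\nabla p(x^k)+\nabla r(x^{k+1})-\nabla h(x^\star).$$

*Lower bound on the decrease.* For the E-step, strong convexity gives $\langle u,e^+\rangle\ge\mu\|e^+\|^2$. For either L-step, integrating (6) and using convexity gives

$$\begin{aligned}
p(x^{k+1})-p(x^k)&\le\langle\nabla p(x^k),d\rangle+\tfrac12\|d\|_C^2,\\
p(x^k)-p(x^\star)&\le\langle\nabla p(x^k),e\rangle,\\
r(x^{k+1})-r(x^\star)&\le\langle\nabla r(x^{k+1}),e^+\rangle.
\end{aligned}$$

The left sides sum to $h(x^{k+1})-h(x^\star)\ge\langle\nabla h(x^\star),e^+\rangle+\frac\mu2\|e^+\|^2$. Hence $2\langle u,e^+\rangle\ge\mu\|e^+\|^2-\|d\|_C^2$. In all cases $G-C\succeq G/\kappa$, so (13) yields

$$V^k-V^{k+1}\ge m\mu\|e^+\|^2+\tfrac1\kappa\|d\|_G^2. \tag{15}$$

*Upper bound on the error.* By (14) and (9),

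$$-Mc^+=\nabla h(x^{k+1})-\nabla h(x^\star)+(G-H_k)d.$$

Since $0\preceq G-H_k\preceq G$, we have $\|(G-H_k)d\|^2\le\Lambda\|d\|_G^2$. Since $\beta^0=0$ and $\beta^\star\in\operatorname{range}(M)$, we also have $c^+\in\operatorname{range}(M)$. Thus

$$\lambda_2\|c^+\|^2\le\|Mc^+\|^2\le2\ell^2\|e^+\|^2+2\Lambda\|d\|_G^2.$$

Combining this with (12) and (15) gives

$$V^{k+1}\le\Big(\Lambda+\frac{2\ell^2}{\rho\lambda_2}\Big)\|e^+\|^2+\frac{2\Lambda}{\rho\lambda_2}\|d\|_G^2\le\frac{V^k-V^{k+1}}\delta,$$

which is the claim. ∎
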